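# Reinforcement Learning Algorithm Selection with Shared Trajectories: The Pareto Frontier of Regret Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which regret exponents can be achieved by online selection among black-box episodic RL algorithms that share their trajectories. Rates are asymptotic on each fixed instance, and the selector may restart algorithms and replay past policies. Suppose that some algorithm has regret $\tilde O(T^a)$ when run alone, and error $\tilde O(n^{-p})$, with $p\le 1-a$, after training on $n$ trajectories collected by any selector. For each $b\in[0,1)$ we build a meta-algorithm, ignorant of $a$ and $p$, whose regret exponent is at most $b$ if $a\le b$, and otherwise at most
$$1-\min\{e,(e+b)/2\},\qquad e=\max\{p,\;b(1-a)/a\}.$$
We prove that these guarantees form the entire Pareto frontier, even among agents that may read the algorithms' code. In particular, even perfect sharing does not make selection free: keeping polylogarithmic regret whenever the portfolio has it turns $\sqrt T$ into $T^{3/4}$ in the worst case. This loss comes from evaluating policies. It disappears when the policies have likelihood ratios bounded by a known constant.

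## 1 Introduction

A Reinforcement Learning (RL) algorithm has to be chosen before anyone knows how it will behave on the task, and testing candidates one after another is expensive. Laroche and Féraud (2018) proposed to choose online. A *meta-algorithm* hands each episode to one member of a *portfolio*, and all members train on all trajectories. They hoped that sharing would let the meta-algorithm keep pace with the best member. They also hoped to cover a fast heuristic with a slower algorithm that has guarantees, and obtain the benefits of both. Their bounds reach order $\sqrt T$ even when the best member has logarithmic regret, which they attribute to the difficulty of distinguishing two nearly optimal policies.

We determine how far these hopes can be met, at the level of exponents. Section 2 describes an instance by two numbers: the regret exponent $a$ of some algorithm run alone, and the rate $p$ at which it learns from trajectories collected by others. Nothing is assumed about the remaining algorithms. Constants may depend on the instance, and restarts and replays are allowed.

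Section 3 presents Epochal Audit-and-Race Algorithm Selection (EARAS). For each value of its single parameter $b$, it attains the exponent
$$
\theta_b(a,p)=\begin{cases} b & \text{if } a\le b,\\[2pt] 1-\min\Big\{e,\dfrac{e+b}{2}\Big\},\quad e=\max\Big\{p,\dfrac{b(1-a)}{a}\Big\}, & \text{if } a>b,\end{cases} \tag{1}
$$
simultaneously for all $a$ and $p$. Conversely, the worst-case exponents of any learning agent lie above one of these functions. The term $e$ accounts for training a good policy, and the term $(e+b)/2$ accounts for verifying that it is good. Perfect sharing removes the loss due to training, but a loss due to verification remains. The lower bound uses two fixed algorithms and an infinite action set, and it holds under all three assumptions of Laroche and Féraud.

Section 4 shows that a polylogarithmic and a $T^{1/2+o(1)}$ guarantee can be combined when sharing is perfect and importance weights have a known bound. Section 5 concludes. Formal statements and complete proofs are in the appendices.

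## 2 Algorithm Selection with Shared Trajectories

### 2.1 Black-box view of RL algorithms

The environment is episodic and need not be Markovian. Given the policy in control, an episode is independent of the past. It produces a trajectory and a return in $[0,1]$. We write $\mu(\pi)$ for the expected return of policy $\pi$.

An algorithm $\alpha^k$ maps a finite list $\mathcal D$ of trajectories and a random seed to a policy $\pi^k_{\mathcal D}$. In a *solo run*, one seed is drawn and the algorithm is trained on its own trajectories. The portfolio $(\alpha^k)_{k\ge1}$ may be countable; a finite one is repeated cyclically. An *instance* is an environment together with a portfolio. Let $\mu^*$ be the supremum of $\mu(\pi)$ over the policies that the portfolio can output. All maps are assumed measurable.

### 2.2 Online selection with restarts

Before each episode, a *meta-algorithm* chooses an algorithm, a sublist of the past trajectories, and an old or fresh seed. The resulting policy takes control. A meta-algorithm can therefore share data, restart an algorithm, or replay a policy. We write $\mathcal D_n$ for the list of its first $n$ trajectories.

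An *agent* is any learning rule at all. It may inspect the portfolio and play arbitrary policies, but it does not know the environment. Our upper bounds are attained by meta-algorithms, and our lower bound applies to agents.

### 2.3 Regret profiles

The regret of an agent $\sigma$ playing policies $\pi_1,\pi_2,\dots$ is
$$\rho^\sigma(T)=\mathbb E\sum_{\tau=1}^T\big(\mu^*-\mu(\pi_\tau)\big).$$
Let $\rho^k(T)$ be the regret of a solo run of $\alpha^k$. The notation $\tilde O$ hides a constant and a power of the logarithm, both of which may depend on the instance.

**Definition 1 (Instance classes).** For $0\le a\le1$ and $0\le p\le1-a$, the class $\mathcal C(a,p)$ consists of the instances in which some algorithm $\alpha^k$ satisfies both conditions below.

1. $\rho^k(n)=\tilde O(n^a)$.
2. Under each meta-algorithm, $\mu^*-\mathbb E\,\mu(\pi^k_{\mathcal D_n})=\tilde O(n^{-p})$, where the seed is fresh.

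For $p=0$ the second condition is empty. For $p=1-a$, shared trajectories are as useful as the algorithm's own, and we speak of *perfect sharing*. Every class contains $\mathcal C(0,1)$.

**Definition 2 (Profile).** The profile of an agent $\sigma$ is
$$\theta^\sigma(a,p)=\sup_{\mathcal C(a,p)}\ \limsup_{T\to\infty}\frac{\log\max\{1,\rho^\sigma(T)\}}{\log T}.$$

Matching the best algorithm would mean $\theta^\sigma(a,p)\le a$ everywhere.

### 2.4 Related work

The meta-algorithm ESBAS of Laroche and Féraud (2018) freezes all policies during epochs of doubling length and runs a new stochastic bandit in each epoch. We keep their epochs and their black-box view.

Most later black-box methods do not exploit learning from shared data (Agarwal et al., 2017; Pacchiano et al., 2020a, 2020b, 2024; Cutkosky et al., 2020). For $b\ge1/2$, the exponent $1-b(1-a)/a$ in (1) already appears in the bounds of Agarwal et al. and Cutkosky et al. Minimax Pareto frontiers for related problems were obtained by Lattimore (2015), Hadiji (2019), and Marinov and Zimmert (2021). Kassraie et al. (2023) use sharing to reduce the dependence on the number of linear models. Our contribution is the dependence on $p$, the verification term, and the joint optimality of (1) over all $(a,p)$.

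Pacchiano et al. (2020a) prove an asymptotic $\sqrt T$ barrier for a protocol that advances a single copy of each algorithm. Restarts take us outside that protocol. The idea of judging algorithms on early iterates, which are cheaper to compare, is due to Cauwet et al. (2015). They study simple regret in noisy optimisation, assuming that solvers do not keep alternating between good and bad performance. We allow such alternation.

Several tools are borrowed:

- identification by enumeration (Gold, 1967);
- duplication of an algorithm to boost a bound that holds in expectation (Cutkosky et al., 2020);
- elimination against the best lower confidence bound (Pacchiano et al., 2020b);
- replay of a random past policy (Pacchiano et al., 2020a);
- assembly of hard instances at many scales into one fixed instance (Antos and Lugosi, 1998; Bousquet et al., 2021).

## 3 Epochal Audit and Race

**EARAS description –** In an epoch of length $L$, a cumulative loss much smaller than $\sqrt L$ is hidden by noise. EARAS therefore decides how long to play an algorithm from a *claim* about its learning curve, and tests such claims on very short fresh runs.

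Each algorithm has two curves:
$$r(k,\mathrm{solo},n)=\rho^k(n),\qquad r(k,\mathrm{shared},n)=n\big(\mu^*-\mathbb E\,\mu(\pi^k_{\mathcal D_n})\big).$$
In the second, $\mathcal D_n$ is collected by EARAS itself. Put
$$\lambda(n)=\log_2(4n),\qquad H_c=\{b+i(1-b)/c:\ i=0,\dots,c\}.$$
A *claim of level* $c\in\{1,2,\dots\}$ is a tuple $(k,x,h,c)$ with $k\le c$, $x\in\{\mathrm{solo},\mathrm{shared}\}$ and $h\in H_c$. It is *true* if
$$r(k,x,n)\le n^h\lambda(n)^c\quad\text{for all }n\ge1 .$$
Each level has finitely many claims.

> **Pseudo-code 1: EARAS with parameter $b\in[0,1)$**
>
> Run $\alpha^1$ for two episodes. Then, for each epoch $\beta=1,2,\dots$, set $L=2^\beta$ and $B=2^{\sqrt\beta}L^{\max\{b,1/2\}}$.
>
> *Audit.*
>
> 1. For each $k\le\beta$, make $\beta^3$ fresh solo runs of $\alpha^k$, each of $\beta$ episodes. For $n\le\beta$, let $\hat u(k,\mathrm{solo},n)$ be the mean return over their first $n$ episodes.
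> 2. Make $\beta^3$ fresh reruns of the first $\beta$ episodes of EARAS itself. After each rerun, for all $k,n\le\beta$, train $\alpha^k$ with a fresh seed on the rerun's first $n$ trajectories, and play one episode. Let $\hat u(k,\mathrm{shared},n)$ be the mean of the $\beta^3$ returns obtained for $(k,n)$.
> 3. Let $\hat u^*$ be the largest of these estimates. A claim $(k,x,h,c)$ with $c\le\beta$ is *refuted* in this epoch if, for some $n\le\beta$,
> $$n\big(\hat u^*-\hat u(k,x,n)-2/\beta\big)>n^h\lambda(n)^c.\tag{2}$$
> 4. Let $c_\beta$ be the least $c\le\beta$ for which some claim $(k,\mathrm{solo},b,c)$ is unrefuted. If there is none, let $c_\beta=\beta$.
>
> *Race, stopped after $L$ episodes in total.*
>
> 5. For each $k\le\beta$, compute $\pi^k_{\mathcal D_L}$ with a fresh seed. Every unrefuted claim $(k,x,h,c_\beta)$ opens *streams* of episodes.
>    - A solo claim opens $\beta$ fresh solo runs of $\alpha^k$, each with quota $\lfloor L^{b/h}\rfloor$, where $0/0=1$.
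>    - A shared claim opens one stream that always plays $\pi^k_{\mathcal D_L}$, with quota $\lfloor L^{1+b-h}\rfloor$.
> 6. In round $j=1,2,\dots$, each active stream plays one episode. Let $S_y(i)$ be the total return of the first $i$ episodes of stream $y$. After the round, set
> $$\ell_j=\max_{y,i}\ \big(S_y(i)-\sqrt{\beta i}\,\big)/i,$$
> the maximum being over all prefixes played so far. *Drop* each active $y$ with $S_y(j)<j\ell_j-B$. *Retire* each stream that has reached its quota.
> 7. If no stream is active, take a prefix attaining the last maximum. In each remaining episode, replay a uniformly drawn policy from that prefix.

At least $2^\beta$ episodes precede epoch $\beta$. Hence $\mathcal D_L$ is available in step 5, and the reruns in step 2 use only parts of EARAS that are already defined. Claims with $h=1$ are never refuted, so the race always has a stream.

**Theoretical analysis –** The quotas make a true claim cost about $L^b$ per stream. If some algorithm has regret $\tilde O(n^b)$, the level $c_\beta$ settles, and eventually only true claims open streams. Otherwise the level diverges. The good algorithm then receives nearly its full quotas, and step 6 limits the damage done by the others.

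Theorem 1 shows that EARAS attains (1). Theorem 2 shows that an agent with worst-case exponent $b$ on the easiest class $\mathcal C(0,1)$ does no better than (1) on any class. Table 1 spells out the two extreme degrees of sharing.

**Table 1: The optimal exponent $\theta_b(a,p)$.**

| Solo exponent $a$ | No sharing, $p=0$ | Perfect sharing, $p=1-a$ |
|---|---|---|
| $a\le b$ | $b$ | $b$ |
| $b<a\le 1/2$ | $1-b/(2a)$ | $(1+a-b)/2$ |
| $1/2<a\le1-b$ | $1-b(1-a)/a$ | $(1+a-b)/2$ |
| $a>\max\{b,1-b\}$ | $1-b(1-a)/a$ | $a$ |

For $a>b$, sharing improves the exponent exactly when $p>b(1-a)/a$. With perfect sharing and $b=1/2$, every exponent $a\ge1/2$ is preserved.

Below $1/2$ the frontier is discontinuous. Any one exponent $b<1/2$ can be preserved, but every $a>b$ then yields an exponent above $1/2$. For example, with $b=0$, a perfectly sharing algorithm with $\sqrt T$ regret only guarantees the exponent $3/4$. The reason is that its policies lose about $T^{-1/2}$ per episode. In case the fast heuristic is right, they can only be played about $\sqrt T$ times. So few trials cannot reveal that the heuristic has stalled $T^{-1/4}$ below the optimum.

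The lower bound also clarifies Theorem 3 of Laroche and Féraud. With UCB as the bandit, its conclusion gives the exponent $\max\{a,1/2\}$. For $1/2<a<1$, our Theorem 2 rules out such a guarantee under their three assumptions alone. Their premise that the best arm is selected often must therefore be read as a further assumption, concerning the algorithm that is best in the long run.

## 4 Sharing for Evaluation

Suppose that the trajectory laws of any two portfolio policies have a likelihood ratio of at most a known constant $W$. This holds, for instance, for $\epsilon$-greedy policies with fixed $\epsilon$, finitely many actions and a bounded horizon. The ratios can be computed from action probabilities, so shared trajectories yield confidence bounds by importance sampling (Thomas et al., 2015).

The variant EARAS-IS adds one step before each race. For each $k\le\beta$, it computes $\tilde\pi^k=\pi^k_{\mathcal D_{L/2}}$ with a fresh seed. It lets $\hat v_k$ be the mean of the returns of episodes $L/2+1,\dots,L$, importance-weighted towards $\tilde\pi^k$. The values $\hat v_k-W\sqrt{2\beta/L}$ are included in the maximum defining $\ell_j$. If one of them attains the maximum in step 7, the corresponding $\tilde\pi^k$ is replayed.

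By Theorem 3, EARAS-IS with $b=0$ has polylogarithmic regret whenever some algorithm does. It also has regret at most $T^{1/2+o(1)}$ whenever a perfectly sharing algorithm has regret $\tilde O(\sqrt T)$.

## 5 Conclusion

For black-box selection with restarts, the optimal trade-offs between asymptotic regret exponents form a one-parameter family. EARAS attains each of them without knowing how well the algorithms learn from one another. Sharing trajectories for training does not suffice to cover a fast heuristic with a safe algorithm at no cost. With perfect sharing and bounded importance weights, it can be done.

The constants depend on how late the false claims first fail. They cannot be uniform below exponent $1/2$, since a two-armed bandit is a selection problem. The lower bound uses an infinite action set and learning curves with plateaus. The frontier for concave learning curves, and for partial overlap between policies, remains open.

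## A Glossary

| Symbol | Meaning | Introduced in |
|---|---|---|
| $\mu(\pi)$, $\mu^*$ | Expected return and its supremum | Section 2.1 |
| $\rho^\sigma$, $\rho^k$ | Regret of an agent and of a solo run | Section 2.3 |
| $a$, $p$ | Solo exponent and shared learning rate | Definition 1 |
| $\theta^\sigma$, $\theta_b$ | Profile and frontier | Definition 2, Equation (1) |
| $\beta$, $L$, $B$, $c_\beta$ | Epoch, race length, tolerance, level | Pseudo-code 1 |
| $S_y$, $\ell_j$ | Return of a stream, best lower confidence bound | Pseudo-code 1 |
| $G_y$, $q_y$ | Regret and quota of a stream | Appendix C |

## B Theoretical analysis

**Theorem 1 (EARAS regret upper bound).** Fix $b\in[0,1)$, and let $\sigma$ be EARAS. If some algorithm has $\rho^k(n)=\tilde O(n^b)$, then $\rho^\sigma(T)=\tilde O(T^b)$. On every instance in $\mathcal C(a,p)$,
$$\rho^\sigma(T)\le T^{\theta_b(a,p)+o(1)}.$$

The three assumptions of Laroche and Féraud, for data sets that can occur in the environment, are as follows.

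- (A1) An extra trajectory from any algorithm does not lower, on average, the expected return of any algorithm.
- (A2) If $\mathcal D'$ is strictly better than $\mathcal D$ for an algorithm, it stays at least as good on average after any one algorithm adds a trajectory to each.
- (A3) If $\mathcal D'$ is strictly better than $\mathcal D$ for one algorithm, it is at least as good for every other.

**Theorem 2 (No agent beats the frontier).** Let $\sigma$ be any agent, and let $b=\theta^\sigma(0,1)$. Then $\theta^\sigma(a,p)\ge\theta_b(a,p)$ for all $(a,p)$. This remains true when all classes are restricted to one fixed portfolio of two deterministic algorithms and to environments satisfying (A1)–(A3).

**Corollary 1 (Pareto frontier).** The Pareto-minimal profiles are exactly the functions $\theta_b$ with $b\in[0,1)$. No agent has $\theta^\sigma(a,1-a)\le a$ for two different values $a\in[0,1/2]$.

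*Proof.* Let $b<b'<1$. Then $\theta_b(0,1)<\theta_{b'}(0,1)$. For $a\in(b',1)$, the formula $\theta_b(a,0)=1-(b/a)\min\{1/2,1-a\}$ gives $\theta_b(a,0)>\theta_{b'}(a,0)$. So these functions are pairwise incomparable, while $\theta_1\equiv1$ is dominated. Theorems 1 and 2 now give the first statement.

For the second, let $b=\theta^\sigma(0,1)$ and $a\le1/2$. If $a<b$, then $\theta^\sigma(a,1-a)\ge b>a$. If $a>b$, then $\theta^\sigma(a,1-a)\ge(1+a-b)/2>1/2$. Only $a=b$ remains. ∎

**Theorem 3 (Bounded likelihood ratios).** Assume the likelihood-ratio bound of Section 4, and let $\sigma$ be EARAS-IS with parameter $b\in[0,1)$. If some algorithm has $\rho^k(n)=\tilde O(n^b)$, then $\rho^\sigma(T)=\tilde O(T^b)$. If the instance lies in $\mathcal C(a,p)$, then
$$\rho^\sigma(T)\le T^{\max\{b,\,1/2,\,1-p\}+o(1)}.$$

## C EARAS regret upper bound

Fix an instance. Every policy played has expected return at most $\mu^*$, and only epochs with $2^\beta<T$ start by time $T$. It therefore suffices to bound the expected regret of a complete epoch in terms of $L$, for large $\beta$.

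The audit lasts at most $3\beta^5$ episodes. An event of probability $O(1/L)$ contributes $O(1)$ to the expected regret of the race.

### C.1 The audit

Each $\hat u(k,x,n)$ is the average of $\beta^3$ independent variables in $[0,1]$ with mean $\mu^*-r(k,x,n)/n$. Let $A_\beta$ be the event that all $2\beta^2$ estimates are within $1/\beta$ of their means. Hoeffding's inequality gives
$$\mathbb P(A_\beta^c)\le4\beta^2\exp(-2\beta)=O(1/L).$$

**Lemma 1.** On $A_\beta$, no true claim is refuted. If some algorithm has sublinear solo regret, then each false claim is refuted on $A_\beta$ for all $\beta$ beyond a deterministic threshold.

*Proof.* On $A_\beta$ we have $\hat u^*\le\mu^*+1/\beta$. The left side of (2) is then at most $r(k,x,n)$, which proves the first statement.

Now suppose $\rho^j(n)=o(n)$. For $\beta\ge j$, on $A_\beta$ we have $\hat u^*\ge\mu^*-(\rho^j(\beta)+1)/\beta$. The left side of (2) is then at least
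$$r(k,x,n)-n\big(\rho^j(\beta)+4\big)/\beta.$$
Fix an $n$ at which the claim fails, and let $\beta\to\infty$. ∎

### C.2 The race

The race has $Y\le(\beta+1)^3$ streams. Given everything that precedes the race, we may draw $L$ episodes of each stream in advance, independently across streams. The race then reveals a prefix of each.

Let $q_y$ be the quota of stream $y$. Let $G_y(j)$ be the sum of $\mu^*-\mu(\pi)$ over its first $j$ policies, which is nondecreasing in $j$. Let $C_\beta$ be the event that
$$\big|S_y(j)-j\mu^*+G_y(j)\big|\le\sqrt{\beta j}\qquad\text{for all }y\text{ and all }j\le L.\tag{3}$$
The Azuma–Hoeffding inequality gives $\mathbb P(C_\beta^c)\le2(\beta+1)^3L\exp(-2\beta)=O(1/L)$. Note also that $B\ge\sqrt{\beta L}$.

On $C_\beta$, inequality (3) has two immediate consequences.

- **(F1)** The policies of a prefix attaining $\ell_j$ have average expected return at least $\ell_j$. In particular, $\ell_j\le\mu^*$.
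- **(F2)** If $G_y(N)\le B-\sqrt{\beta L}$, then $y$ is not dropped in any round $j\le N$. Indeed, $S_y(j)\ge j\mu^*-B\ge j\ell_j-B$.

Call the race *$\varepsilon$-certified* if $j(\mu^*-\ell_j)\le\varepsilon L$ for every completed round $j$, and if $\mu^*-\ell_j\le\varepsilon$ whenever replay begins after round $j$.

**Lemma 2.** On $C_\beta$, an $\varepsilon$-certified race has regret at most $(Y+1)(\varepsilon L+3B)$, on average over the replay draws.

*Proof.* Suppose that stream $y$ plays $j+1$ episodes in total, with $j\ge1$. It was not dropped in round $j$, so by (3),
$$G_y(j+1)\le1+j\mu^*-S_y(j)+\sqrt{\beta L}\le1+j(\mu^*-\ell_j)+2B\le\varepsilon L+3B.$$
The same bound holds for a stream that plays at most once. By (F1), replay costs at most $\varepsilon L$. ∎

**Lemma 3.** Let $1\le N\le q_y$. Suppose that $y$ is a shared stream, or that $G_y(N)\le B-\sqrt{\beta L}$. Then, on $C_\beta$, the race is $\varepsilon$-certified with
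$$\varepsilon=G_y(N)/N+2\sqrt{\beta/N}.$$

*Proof.* If $y$ plays in a completed round $j\le N$, then (3) gives
$$j(\mu^*-\ell_j)\le G_y(j)+2\sqrt{\beta j}\le\varepsilon N\le\varepsilon L.$$
In particular, if round $N$ is completed with $y$ in it, then $\mu^*-\ell_N\le\varepsilon$.

Suppose instead that $y$ is dropped in a round $j<N$. By (F2) it is a shared stream, so $G_y(j)=j\delta$ with $\delta=G_y(N)/N$. The dropping rule and (3) give
$$j\ell_j>S_y(j)+B\ge j(\mu^*-\delta),$$
and again $\mu^*-\ell_j\le\varepsilon$.

Since $\ell_j$ is nondecreasing, the bound $\mu^*-\ell_j\le\varepsilon$ persists after either event. Replay cannot begin before one of the two has occurred. ∎

### C.3 Proof of Theorem 1

**Case 1: some algorithm has solo regret $\tilde O(n^b)$.** Since $\lambda\ge2$, some claim $(k,\mathrm{solo},b,c)$ is true. Let $c^*$ be the least level of such a claim. There are finitely many claims of level at most $c^*$. By Lemma 1, for large $\beta$ and on $A_\beta$, we have $c_\beta=c^*$, and the streams are exactly those of the true claims of that level.

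The audit is independent of the earlier episodes. A solo stream therefore satisfies
$$\mathbb E\,G_y(q_y)\le q_y^h\lambda(L)^{c^*}\le L^b\lambda(L)^{c^*},$$
and a shared stream satisfies
$$\mathbb E\,G_y(q_y)\le q_yL^{h-1}\lambda(L)^{c^*}\le L^b\lambda(L)^{c^*}.$$

A true solo claim with $h=b$ opens $\beta$ independent streams of quota $L$. By Markov's inequality, with probability at least $1-2^{-\beta}$, one of them has $G_y(L)\le2L^b\lambda(L)^{c^*}$. For large $\beta$, this is at most $B-\sqrt{\beta L}$. On $C_\beta$, by (F2), that stream stays active until the race ends, so there is no replay.

Outside an event of probability $O(1/L)$, the race thus costs at most $\sum_yG_y(q_y)$. Its expected regret is $\tilde O(L^b)$. Summing over epochs gives $\rho^\sigma(T)=\tilde O(T^b)$.

For $a>b$, the quantity $e$ in (1) is at most $1-a$. Hence
$$\theta_b(a,p)\ge\max\{a,1/2\}\ge\max\{b,1/2\}\qquad(a>b).\tag{4}$$
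In particular $\theta_b\ge b$ everywhere, so both statements of the theorem hold in Case 1.

**Case 2: no algorithm has solo regret $\tilde O(n^b)$.** Let $\alpha^k$ witness membership in $\mathcal C(a,p)$. Then $a>b$. We may assume $a<1$, since $\theta_b(1,0)=1$. EARAS is a meta-algorithm, so there is an integer $c_0$ such that, for all $n$,
$$r(k,\mathrm{solo},n)\le n^a\lambda(n)^{c_0},\qquad r(k,\mathrm{shared},n)\le n^{1-p}\lambda(n)^{c_0}.$$

Fix $\eta>0$. All solo claims with $h=b$ are false. By Lemma 1, for large $\beta$ and on $A_\beta$, we have $c_\beta\ge\max\{k,c_0,1/\eta\}$. We certify the race in two ways.

*Using solo streams.* The grid $H_{c_\beta}$ contains some $h\in[a,a+\eta]$. The claim $(k,\mathrm{solo},h,c_\beta)$ is true, hence unrefuted. Its $\beta$ streams have quota at least $N=\lfloor L^{b/(a+\eta)}\rfloor$. For large $\beta$, with probability at least $1-2^{-\beta}$, one of them satisfies
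$$G_y(N)\le2N^a\lambda(L)^{c_0}\le2L^b\lambda(L)^{c_0}\le B-\sqrt{\beta L}.$$
Lemmas 2 and 3 bound the expected regret of the race by
$$\tilde O\big(LN^{a-1}+LN^{-1/2}+B\big).\tag{5}$$

*Using a shared stream.* Since $1-p\in[b,1]$, the grid contains some $h\in[1-p,1-p+\eta]$. The claim $(k,\mathrm{shared},h,c_\beta)$ is true. Its stream has quota at least $N'=\lfloor L^{\max\{0,b+p-\eta\}}\rfloor$. Moreover,
$$G_y(N')/N'=\mu^*-\mu(\pi^k_{\mathcal D_L})$$
is nonnegative and has expectation at most $L^{-p}\lambda(L)^{c_0}$. The bound of Lemma 2 is affine in $\varepsilon$, so Lemma 3 bounds the expected regret of the race by
$$\tilde O\big(L^{1-p}+LN'^{-1/2}+B\big).\tag{6}$$

Put $\psi(u)=\min\{u,(u+b)/2\}$. As $\eta\downarrow0$, the exponent of the first two terms of (5) tends to $1-\psi(b(1-a)/a)$. The corresponding exponent in (6) tends to $1-\psi(p)$. Since $\psi$ is increasing, the smaller of these is $\theta_b(a,p)$. By (4), $B\le L^{\theta_b(a,p)+o(1)}$. Summing over epochs completes the proof. ∎

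## D No agent beats the frontier

It suffices to treat $b<a<1$ and $0<p\le1-a$. Indeed, the case $a\le b$ follows from $\mathcal C(0,1)\subseteq\mathcal C(a,p)$. The cases $p=0$ and $a=1$ follow from the nesting of the classes, by letting $p\downarrow0$ and then $a\uparrow1$. Put $s=p/(1-a)\in(0,1]$.

### D.1 The environments and the portfolio

An environment is given by secret keys $z=(z_2,z_3,\dots)$ in $[0,1]$, and by two nondecreasing functions $f_1,f_2:\{1,2,\dots\}\to[1/4,3/4]$ with a common limit. Episodes have one step.

- An action is a triple $(k,n,w)$, consisting of an *arm* $k\in\{1,2\}$, a *depth* $n\ge1$ and a number $w\in[0,1]$. It is *valid* if $n=1$ or $w=z_n$.
- A valid action has a Bernoulli return with mean $f_k(n)$. An invalid action has return $0$.
- The environment draws an independent $U$, uniform on $(0,1)$, and sets $J=\lfloor U^{-s}\rfloor$. The observation is $(z_2,\dots,z_{J'})$. Here $J'=\max\{J,n+1\}$ after a valid action on arm 2, and $J'=J$ otherwise.

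Let $d(\mathcal D)$ be the greatest depth whose key appears in an observation in $\mathcal D$, or $1$ if there is none. For $k\in\{1,2\}$, algorithm $\alpha^k$ plays arm $k$ at depth $d(\mathcal D)$, with the observed key. This portfolio does not depend on $z$, $f_1$, $f_2$ or $s$. The value $\mu^*$ is the common limit of $f_1$ and $f_2$, and no policy exceeds it.

The expected return of $\alpha^k$ is $f_k(d(\mathcal D))$. A trajectory from $\alpha^{k'}$ changes $d$ into $\max\{d+\mathbf 1\{k'=2\},J\}$. This is at least $d$ and is nondecreasing in $d$, which gives (A1) and (A2). Both expected returns are nondecreasing functions of the same number $d(\mathcal D)$, which gives (A3).

Until the last step of the proof, the keys are drawn independently and uniformly. Then, almost surely, the agent never uses a key correctly before it is revealed. To see this, modify the environment so that all actions at unrevealed depths are invalid. There, each unrevealed key is independent of the history and is guessed with probability zero. The two interactions agree until the first correct guess.

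Over the first $T$ episodes, let $M$ be the largest value of $J$, and let $N$ be the number of valid actions on arm 2. It follows that, almost surely,
$$\text{every valid action in these episodes has depth at most }M+N.\tag{7}$$
Since $\mathbb P(J>u)\le u^{-1/s}$, a union bound also gives
$$\mathbb P(M>8T^s)\le1/8.\tag{8}$$

### D.2 Adding one scale at a time

We choose numbers $T_i$, $\Lambda_i$ and $\varepsilon_i$ inductively, starting from $T_0=\Lambda_0=1$ and $\varepsilon_0=1/4$. For $i\in\{0,1,\dots,\infty\}$, environment $E_i$ has
$$
f_1(n)=\frac12+\sum_{1\le j\le i}\varepsilon_j\mathbf 1\{n>\Lambda_j\},\qquad
f_2(n)=\frac12-\frac{n^{a-1}}4+\sum_{1\le j\le i}\varepsilon_j\mathbf 1\{n^{a-1}\le\varepsilon_j\}.
$$
Write $\mathbb P_i$ for probability in $E_i$ with random keys. We will ensure that
$$T_i>T_{i-1},\qquad\Lambda_i\ge\Lambda_{i-1},\qquad\varepsilon_i\le\varepsilon_{i-1}/2,\qquad\varepsilon_i<\Lambda_{i-1}^{a-1}.\tag{9}$$
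Both functions then take values in $[1/4,3/4]$. Moreover, step $i$ changes nothing at depths up to $\Lambda_{i-1}$.

Fix numbers $b_i\in(b,a)$ decreasing to $b$, and suppose that $E_{i-1}$ has been built.

**The agent rarely plays arm 2 in $E_{i-1}$.** In this environment, $\alpha^1$ is optimal as soon as some $J$ exceeds $\Lambda_{i-1}$. Whoever is in control, the probability that this has not yet happened decays geometrically. Thus $E_{i-1}$ lies in $\mathcal C(0,1)$ for every $z$, and so $\rho^\sigma(T)=o(T^{b_i})$ for every $z$.

Let $R_T\ge0$ be the sum, over the first $T$ episodes, of $\mu^*$ minus the mean return of the action played. Markov's inequality for fixed $z$, followed by dominated convergence, gives
$$\mathbb P_{i-1}(R_T>T^{b_i})\to0.\tag{10}$$
A valid action on arm 2 at depth $n$ loses at least $n^{a-1}/4$. By (7),
$$R_T\ge N(M+N)^{a-1}/4.\tag{11}$$
Define
$$\Lambda=2\cdot8^{1/a}\,T^{\max\{s,\,b_i/a\}},\qquad Q=4T^{b_i}\Lambda^{1-a},\qquad\varepsilon=\max\Big\{\frac{\Lambda^{a-1}}2,\frac1{8\sqrt Q}\Big\}.$$

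Suppose that $R_T\le T^{b_i}$ and $M\le8T^s$. If $N<M$, then $M+N\le16T^s\le\Lambda$. If $N\ge M$, then (11) gives $N^a\le8T^{b_i}$, and so $M+N\le2N\le\Lambda$. In either case, a second use of (11) gives $N\le Q$.

Let $F$ be the event that, in the first $T$ episodes, every valid action has depth at most $\Lambda$ and at most $Q$ valid actions use arm 2. By (7), (8) and (10), $\mathbb P_{i-1}(F)\ge3/4$ for large $T$.

Put $e_i=\max\{p,b_i(1-a)/a\}$, so that $0<e_i\le1-a$. Up to constant factors depending only on $a$,
$$Q\asymp T^{b_i+e_i}=o(T),\qquad\varepsilon\asymp T^{-\min\{e_i,(e_i+b_i)/2\}}.\tag{12}$$
We can therefore choose $T=T_i$ so large that $\mathbb P_{i-1}(F)\ge3/4$, $Q\le T/2$, and (9) holds. Denote the resulting objects by $\Lambda_i$, $Q_i$, $\varepsilon_i$ and $F_i$. This defines $E_i$.

**The agent does not notice the change.** We show that $\mathbb P_i(F_i)\ge1/2$.

Stop the interaction after $T_i$ episodes, or at the first action that violates $F_i$, before the return of that action is drawn. The keys and the stopped transcript determine whether $F_i$ holds. Their joint law depends on $f_1$ and $f_2$ only at depths up to $\Lambda_i$.

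If $\varepsilon_i=\Lambda_i^{a-1}/2$, then $E_i$ and $E_{i-1}$ agree at those depths. Hence $\mathbb P_i(F_i)\ge3/4$.

Otherwise $\varepsilon_i^2=1/(64Q_i)$. Within the stopped transcript, the two environments differ only in the returns of at most $Q_i$ valid actions on arm 2. Each of these has its mean changed by at most $\varepsilon_i$. For Bernoulli means $u,v\in[1/4,3/4]$,
$$\mathrm{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}\le\frac{16}3(u-v)^2.$$
By the chain rule, the relative entropy between the two stopped laws is at most $\frac{16}3Q_i\varepsilon_i^2=\frac1{12}$. By Pinsker's inequality, their total variation distance is at most $\sqrt{1/24}<1/4$. So $\mathbb P_i(F_i)\ge1/2$ in both cases.

Later steps leave depths up to $\Lambda_i$ unchanged. Therefore
$$\mathbb P_\infty(F_i)\ge1/2\quad\text{for every }i.\tag{13}$$

### D.3 The limiting instance

**It belongs to $\mathcal C(a,p)$ for every $z$.** Each $\varepsilon_j$ is at most half the previous one. In $E_\infty$ we thus have
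$$\mu^*-f_2(n)=\frac{n^{a-1}}4+\sum_{j\ge1:\ \varepsilon_j<n^{a-1}}\varepsilon_j\le3n^{a-1}.$$
In a solo run, $\alpha^2$ plays at depth at least $\tau$ in episode $\tau$. Hence $\rho^2(T)\le3T^a/a$.

After $n$ episodes of any meta-algorithm, $d(\mathcal D_n)\ge U_{\min}^{-s}/2$, where $U_{\min}$ is the minimum of $n$ independent uniform variables. By Jensen's inequality,
$$\mu^*-\mathbb E\,\mu(\pi^2_{\mathcal D_n})\le6\,\mathbb E\,U_{\min}^{p}\le6(n+1)^{-p}.$$

**The agent has large regret for some fixed $z$.** On $F_i$, at least $T_i/2$ of the first $T_i$ actions are either invalid or use arm 1 at depth at most $\Lambda_i$. Each of them loses at least $\varepsilon_i$ in $E_\infty$.

By (13), the set $Z_i=\{z:\mathbb P_\infty(F_i\mid z)\ge1/4\}$ has measure at least $1/4$. Hence $\limsup_iZ_i$ has measure at least $1/4$, and we fix a $z$ in it. For this one environment and infinitely many $i$,
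$$\rho^\sigma(T_i)\ge\varepsilon_iT_i/8=T_i^{\theta_b(a,p)-o(1)},$$
by (12) and $b_i\to b$.

Every environment used in the proof has the same portfolio and satisfies (A1)–(A3). This proves Theorem 2. ∎

## E Bounded likelihood ratios

Fix $k\le\beta$. Condition on the first $L/2$ episodes and on the seed of $\tilde\pi^k$. Each of the next $L/2$ importance-weighted returns lies in $[0,W]$ and has mean $\mu(\tilde\pi^k)$ given the past. By the Azuma–Hoeffding inequality,
$$|\hat v_k-\mu(\tilde\pi^k)|\le W\sqrt{2\beta/L}\quad\text{for all }k\le\beta,$$
except with probability at most $2\beta\exp(-2\beta)=O(1/L)$. Add this requirement to $C_\beta$.

On $C_\beta$, each new value in the maximum defining $\ell_j$ is a lower bound on the expected return of the corresponding replay policy. Hence (F1), (F2) and Lemma 2 still hold. Lemma 1 holds as well, with the shared curves and reruns now referring to EARAS-IS. Case 1 of Section C.3 then applies unchanged and gives the first statement.

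Now let $\alpha^k$ witness membership in $\mathcal C(a,p)$, and take $\beta\ge k$. On $C_\beta$, every completed round satisfies
$$\mu^*-\ell_j\le\varepsilon:=\mu^*-\mu(\tilde\pi^k)+2W\sqrt{2\beta/L}.$$
The race is therefore $\varepsilon$-certified, with $\mathbb E\,\varepsilon=\tilde O(L^{-p}+L^{-1/2})$. By Lemma 2, its expected regret is $\tilde O(L^{1-p}+L^{1/2}+B)$. Summing over epochs proves Theorem 3. ∎
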